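# A Short Proof of the Convergence Rate of Distributed Iterative Hard Thresholding for $\ell_0$-Constrained Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse quantile regression can be fitted to data on several machines by running iterative hard thresholding (IHT) on a surrogate loss. Zhao and Lian obtained the convergence rate of this estimator from an imported empirical process lemma and two nested nonlinear recursions. We give a short, self-contained proof that uses Markov's inequality on a finite grid, the monotonicity of the subgradient, and one linear contraction. The proof also lowers the factor $s^{5/2}$ in their bound to $s^{3/2}$ and allows any number of inner iterations. We make explicit two conditions that the original proof uses tacitly.

**Keywords:** distributed estimation; iterative hard thresholding; linear convergence; monotone subgradient; quantile regression

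**MSC:** 62F10

## 1. Introduction

When only a few of many predictors matter, it is natural to fit a model with a prescribed number of nonzero coefficients. IHT [1] does this by discarding all but the largest coordinates after each gradient step. Ref. [2] analyzed the method for differentiable losses in high dimensions.

Quantile regression [3] is harder to analyze because its empirical subgradient is a step function of the parameter. The iterates depend on the data, so this step function must be controlled uniformly over sparse vectors. Ref. [4] obtained such a bound and deduced the linear convergence of IHT on one machine.

*Literature Review on Distributed IHT and Our Contribution*

Refs. [5,6] developed distributed methods in which a local loss is corrected by a global gradient. Zhao and Lian [7] combined this correction with IHT for quantile regression. To our knowledge, theirs is the only proof of the convergence rate of that algorithm. It invokes the uniform bound in Lemma 1 of [4] three times. It then solves a recursion involving the square root of the error within each stage, and a second such recursion across stages.

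Two recent papers treat related algorithms. Ref. [8] studies decentralized IHT started in a neighborhood of fixed size. Ref. [9] bounds subgradient increments by Bernstein and covering arguments and applies the result to IHT on one machine. Both assume a bounded conditional density and a jointly sub-Gaussian design, neither of which is assumed in [7]. This leaves the following question:

> Can the theorem of [7] be proved from its own assumptions by a short and elementary argument?

We show that it can, using two observations. First, the Hessian assumption bounds the first absolute moment of a subgradient increment. Markov's inequality then bounds the fluctuation at each grid point by a small multiple of the estimation error plus a remainder, so no square root enters the recursion. Second, the component of the subgradient in a given direction can only increase when the parameter moves in that direction. A small move of this kind reaches the grid, so the jumps of the subgradient never have to be counted.

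These ideas have classical roots. Passing from a finite set to a continuum by monotonicity or convexity underlies the Glivenko–Cantelli theorem, the convexity lemma of [10,11], and the treatment of subgradients in [12]. Absorbing a fluctuation into a fraction of the error is standard in learning theory [13]. Our thresholding inequality is a case of Lemma 1 in [2], which we reprove, and the contraction of the population step is as in [4,7]. Our contribution is the short route to the uniform bound and the resulting reduction of the theorem to a single contraction.

Section 2 describes the estimator, Section 3 states the theorem, and Section 4 concludes. The whole proof is in Appendix A.

## 2. Background and Methodology

### *2.1. Quantile Regression with $\ell_0$ Constraint*

The observations are independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where
$$y=x^{\mathrm T}\theta_0+\epsilon,\qquad P(\epsilon\le 0\mid x)=\tau\in(0,1).\tag{1}$$
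The support $S_0$ of $\theta_0$ has $s_0$ elements, and the working sparsity $s$ satisfies $s_0\vee1\le s\le d$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

We write $\|\cdot\|$ for the Euclidean norm and $z_J$ for the vector $z$ with its entries outside $J$ set to zero. Hard thresholding is the map $P_s(z)=z_S$, where $S$ indexes $s$ entries of largest magnitude. Ties may be broken arbitrarily.

### *2.2. Distributed Estimation*

Each of $m$ machines holds $n$ observations, and $N=mn$. Let $\nabla\mathcal L_1(\theta)$ and $\nabla\mathcal L_N(\theta)$ be the averages of the check loss subgradient
$$x\big(1\{y\le x^{\mathrm T}\theta\}-\tau\big)$$
over the first machine and over all the data, respectively. The procedure of [7] is as follows.

**Algorithm 1.** Start from an $s$-sparse estimator $\theta_0^{(0)}$. For $t=0,\dots,T-1$:

1. Average the subgradients from all machines to obtain $\nabla\mathcal L_N(\theta_0^{(t)})$.
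2. On the first machine, compute for $q=0,\dots,Q-1$
$$\theta_{q+1}^{(t)}=P_s\Big(\theta_q^{(t)}-\eta\big[\nabla\mathcal L_1(\theta_q^{(t)})-\nabla\mathcal L_1(\theta_0^{(t)})+\nabla\mathcal L_N(\theta_0^{(t)})\big]\Big).\tag{2}$$
3. Put $\theta_0^{(t+1)}=\theta_Q^{(t)}$.

The output is $\theta_0^{(T)}$.

## 3. Main Results

Write $f(\cdot\mid x)$ for the conditional density of $\epsilon$, and put
$$p=d\vee n\ge2,\quad L=\log p,\quad k=2s+s_0,\quad R=\|\theta_0\|\vee1,\quad \Delta_0=\|\theta_0^{(0)}-\theta_0\|.$$
We use the two assumptions of [7].

**(A1)** Let $\Theta=\{u:\|u\|\le R\}$ and $H(u)=E[f(x^{\mathrm T}u\mid x)xx^{\mathrm T}]$. There are constants $0<C_1\le C_2$ with $C_1\le a^{\mathrm T}H(u)a\le C_2$ for every $u\in\Theta$ and every $k$-sparse unit vector $a$.

**(A2)** There is a constant $C_3$ with $Ee^{tx_j}\le e^{C_3t^2}$ for every $t\in\mathbb R$ and every coordinate $j$.

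The matrix $H(u)$ is the population Hessian at $\theta_0+u$. Thus $\Theta$ is the set of estimation errors about which (A1) gives information.

**Theorem 1.** *Assume (A1) and (A2). Let $\eta=2/(C_1+C_2)$, and suppose that for some $\delta\in(0,1]$,*
$$\Big(1+\sqrt{s_0/s}\Big)\frac{C_2-C_1}{C_2+C_1}\le1-\delta.\tag{3}$$
*For every $A>0$ there is a constant $K\ge1$, depending only on $A,\delta,C_1,C_2,C_3$, with the following property. Put*
$$r=K\left(\frac{(sL)^{3/2}}{n}+\sqrt{\frac{sL}{N}}\right).\tag{4}$$
*With probability at least $1-p^{-A}$, simultaneously for all $T\ge0$, all $Q\ge1$, and all $s$-sparse initial estimators such that*
$$\Delta_0\vee r\le R-1/p,\tag{5}$$
*we have*
$$\|\theta_0^{(T)}-\theta_0\|\le\max\big\{(1-\delta/4)^T\Delta_0,\ r\big\}.\tag{6}$$
*In particular, if $T\ge\frac4\delta\log\frac{N\Delta_0}{sL}$, then*
$$\|\theta_0^{(T)}-\theta_0\|\le r\le K\left(\frac{s^{5/2}\log^{3/2}(d\vee n)}{n}+\sqrt{\frac{s\log(d\vee n)}{N}}\right).\tag{7}$$

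**Remark 1.** The last bound in (7) is the conclusion of Theorem 1 in [7]. With $\beta=s^{5/2}L^{3/2}/n$, that theorem assumes
$$\Delta_0\le C\big(\beta+\sqrt{sL/n}\big),\qquad T,Q\ge C\log\frac{N\Delta_0}{sL}.$$
Since $R-1/p\ge1/2$, the assumption on $\Delta_0$ implies (5) once $\beta$ is below a constant. The logarithmic lower bound on $Q$ is not needed here. (It permits $Q=0$ only if $\Delta_0\le sL/N$, and then the initial estimator already satisfies (7).) By (4), the pooled rate $\sqrt{sL/N}$ is attained for $m\le\sqrt N/(sL)$, compared with $m\le\sqrt N/(s^2L)$ in [7].

**Remark 2.** The statement in [7] mentions neither the sparsity of the initial estimator nor a size condition such as (5). Its proof uses both in display (A5), where assumption (A1) is applied to the error of every iterate, including the initial one. That step requires the errors to be sparse and to lie in $\Theta$.

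Without a size condition the statement is false. Take any $n$, and let $m=2$, $d=s=n+1$, $\tau=1/2$ and $\theta_0=(1,0,\dots,0)^{\mathrm T}$. Let $x$ and $\epsilon$ be independent and standard Gaussian. Then (A1), (A2) and (3) hold with $C_2=(2\pi)^{-1/2}$, $C_1=2^{-3/2}C_2$ and $C_3=1/2$. Start so close to $\theta_0$ that $T=1$ is admissible, and let $a$ be a unit vector orthogonal to the $n$ predictor vectors on the first machine. Since $P_s$ is the identity and $a^{\mathrm T}\nabla\mathcal L_1\equiv0$,
$$a^{\mathrm T}\theta_0^{(1)}=a^{\mathrm T}\theta_0^{(0)}-Q\eta\,a^{\mathrm T}\nabla\mathcal L_N(\theta_0^{(0)}).$$
The last inner product is a multiple of one of $2^n$ signed sums of independent Gaussian variables, so it is almost surely nonzero. The error therefore diverges as $Q\to\infty$.

Condition (5) excludes no informative case. If it fails under the hypotheses of [7], then $\beta$ exceeds a constant. Since $\|\theta_0\|$ is bounded by a constant (see (12) below), the zero vector then already has error $O(\beta)$.

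## 4. Conclusions

The convergence rate of distributed IHT for quantile regression follows from one deviation inequality and one contraction. The deviation inequality holds on a single event for all sparse errors at once. It therefore covers data-dependent initial estimators and arbitrarily many iterations without further union bounds.

We do not claim that the term $(sL)^{3/2}/n$ is optimal. Under stronger assumptions, Ref. [9] obtains the smaller scale $s\log d/n$ for sparse subgradient increments. We have not determined whether (A1) and (A2) suffice for that scale.

## Appendix A. Proof of Theorem 1

Below, $C$ denotes a constant that depends only on $A,\delta,C_1,C_2,C_3$ and, in Lemma A1, on $\kappa$. Put $\alpha_n=(sL)^{3/2}/n$ and
$$g(u)=x\big(1\{\epsilon\le x^{\mathrm T}u\}-1\{\epsilon\le0\}\big),\qquad G(u)=Eg(u).$$
Let $G_n$ and $G_N$ be the averages of $g$ over the first machine and over all the data. Write $W_n=G_n-G$ and $W_N=G_N-G$.

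The difference $1\{\epsilon\le x^{\mathrm T}w\}-1\{\epsilon\le x^{\mathrm T}u\}$ is either zero or has the sign of $x^{\mathrm T}(w-u)$. Hence $G_n$ is monotone:
$$(w-u)^{\mathrm T}G_n(u)\le(w-u)^{\mathrm T}G_n(w).\tag{8}$$
Given $x$, the same difference has mean $x^{\mathrm T}(w-u)\int_0^1f(x^{\mathrm T}u_t\mid x)\,dt$, where $u_t=u+t(w-u)$. If $u,w\in\Theta$ and both $a$ and $w-u$ are $k$-sparse, the Cauchy–Schwarz inequality and (A1) therefore give
$$E\big|a^{\mathrm T}(g(w)-g(u))\big|=\int_0^1E\big[f(x^{\mathrm T}u_t\mid x)\,|a^{\mathrm T}x|\,|x^{\mathrm T}(w-u)|\big]dt\le C_2\|a\|\,\|w-u\|.\tag{9}$$
Since $g(0)=0$, the formula for the mean also gives, for $k$-sparse $u\in\Theta$,
$$G(u)=\bar H(u)u,\qquad\bar H(u)=\int_0^1H(tu)\,dt.\tag{10}$$

Assumption (A2) implies $Ex_j^2\le2C_3$. With $M=2\sqrt{C_3(A+4)L}$, it also implies
$$P(\|x\|_\infty>M)\le2d\,e^{-M^2/(4C_3)}\le p^{-A-2}.\tag{11}$$
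Finally, the first coordinate of (10) at $u=(R,0,\dots,0)^{\mathrm T}$ shows that $R$ is bounded:
$$C_1R\le E|x_1|\le\sqrt{2C_3}.\tag{12}$$

**Lemma A1.** *Let $A>0$ and $0<\kappa\le C_2$. With probability at least $1-p^{-A}$,*
$$|a^{\mathrm T}W_n(u)|\le\kappa\|u\|+C\alpha_n$$
*for all $a,u$ that are supported in a common set of at most $k$ coordinates and satisfy $\|a\|\le1$ and $\|u\|\le R-1/p$.*

**Proof.** Put $h=1/p$ and $B=\sqrt k\,M$. Both $h$ and $Bh$ are at most $C\alpha_n$. Let $\Gamma$ be the set of $k$-sparse vectors in $\Theta$ with entries in $h^3\mathbb Z$. Then $|\Gamma|\le(3Rp^4)^k$, so $\log|\Gamma|\le CsL$ by (12).

*On the grid.* Fix $b,w\in\Gamma$ with $\|b\|\le1$, and let $Z=b^{\mathrm T}g(w)\,1\{\|x\|_\infty\le M\}$. Then $|Z|\le B$, and (9) gives
$$EZ^2\le B\,E|Z|\le BC_2\|w\|.$$
Take $\lambda=\kappa/(C_2B)$, so that $|\lambda Z|\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
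$$Ee^{\lambda Z}\le\exp\{\lambda(EZ+\kappa\|w\|)\}.$$
By Markov's inequality and a union bound, with probability at least $1-p^{-A-1}$, every such pair $(b,w)$ satisfies
$$\frac1n\sum_{i=1}^nZ_i\le EZ+\kappa\|w\|+\frac{\log(|\Gamma|^2p^{A+1})}{n\lambda}\le EZ+\kappa\|w\|+C\alpha_n.$$

The truncation has little effect. By Cauchy–Schwarz and (11),
$$|EZ-b^{\mathrm T}G(w)|\le\|b\|_1\sqrt{2C_3}\,p^{-1}\le Bh.$$
Also, with probability at least $1-p^{-A-1}$, all $n$ observations have $\|x_i\|_\infty\le M$. We work on the intersection of the two events, which has probability at least $1-p^{-A}$. There,
$$b^{\mathrm T}G_n(w)\le b^{\mathrm T}G(w)+\kappa\|w\|+C\alpha_n\qquad(b,w\in\Gamma,\ \|b\|\le1).\tag{13}$$

*Off the grid.* Let $a,u$ be as in the statement, supported in $J$ with $|J|\le k$. Round the entries of $a$ and of $u+ha$ toward zero to multiples of $h^3$, and call the results $b$ and $w$. Rounding enlarges neither supports nor norms, and it moves a vector by at most $\sqrt d\,h^3\le h^2$. Thus (13) applies to $(b,w)$, and $a'=(w-u)/h$ satisfies $\|a'-a\|\le h$ and $\|a'-b\|\le2h$.

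All these vectors are supported in $J$, and $\|G_n(v)_J\|\le B$ for every $v$. Using (8) in the middle step, we get
$$a^{\mathrm T}G_n(u)\le a'^{\mathrm T}G_n(u)+Bh\le a'^{\mathrm T}G_n(w)+Bh\le b^{\mathrm T}G_n(w)+3Bh.$$
For the means, (9) gives
$$b^{\mathrm T}G(w)-a^{\mathrm T}G(u)=b^{\mathrm T}\big(G(w)-G(u)\big)+(b-a)^{\mathrm T}G(u)\le C_2(2+R)h.$$
Combining these two displays with (13) and $\|w\|\le\|u\|+h$ yields $a^{\mathrm T}W_n(u)\le\kappa\|u\|+C\alpha_n$. Replacing $a$ by $-a$ completes the proof. □

**Proof of Theorem 1.** *The event.* Let $\kappa=\delta/(12\eta)$, which is at most $C_2$. Apply Lemma A1, with $A+2$ in place of $A$, to the first machine and to the pooled sample. Since $\log(d\vee N)\le L+\log m$, the pooled remainder $(s\log(d\vee N))^{3/2}/N$ is at most $C\alpha_n$. So the bound stated in the lemma holds for both $W_n$ and $W_N$.

Next, let $\xi=\nabla\mathcal L_N(\theta_0)$. This is an average of $N$ copies of $x\zeta$, where $\zeta=1\{\epsilon\le0\}-\tau$ satisfies $|\zeta|\le1$ and $E(\zeta\mid x)=0$. Convexity gives $e^{t\zeta}\le\cosh t+\zeta\sinh t$, and hence
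$$Ee^{tx_j\zeta}\le E\cosh(tx_j)\le e^{C_3t^2}.$$
Thus $\sqrt N\xi$ satisfies (A2), and by (11), $\|\xi\|_\infty\le M/\sqrt N$ with probability at least $1-p^{-A-2}$.

The three events hold together with probability at least $1-3p^{-A-2}\ge1-p^{-A}$. The rest of the proof is deterministic.

*Thresholding.* Let $P_s(z)=z_S$ and $I=S\cup S_0$, so that
$$P_s(z)-\theta_0=(z-\theta_0)_I-z_{S_0\setminus S}.$$
No entry of $z$ on $S_0\setminus S$ is larger in magnitude than an entry on $S\setminus S_0$. Also, $|S_0\setminus S|\le(s_0/s)|S\setminus S_0|$, because these sets are obtained by removing the same number of elements from sets of sizes $s_0\le s$. Hence
$$\|z_{S_0\setminus S}\|^2\le\frac{s_0}{s}\|z_{S\setminus S_0}\|^2\le\frac{s_0}{s}\|(z-\theta_0)_I\|^2.$$
It follows that, for some unit vector $a$ supported in $I$,
$$\|P_s(z)-\theta_0\|\le\big(1+\sqrt{s_0/s}\big)\,a^{\mathrm T}(z-\theta_0).\tag{14}$$

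*One update.* Let $r\le\varrho\le R-1/p$, and suppose that $u=\theta_q^{(t)}-\theta_0$ and $v=\theta_0^{(t)}-\theta_0$ have norm at most $\varrho$. The bracket in (2) equals $G_n(u)-G_n(v)+G_N(v)+\xi$. By (10), the argument $z$ of $P_s$ in (2) therefore satisfies
$$z-\theta_0=\big(\mathrm{Id}-\eta\bar H(u)\big)u-\eta\big[W_n(u)-W_n(v)+W_N(v)+\xi\big].$$

Take the inner product with the vector $a$ from (14). Each of the pairs $(a,u)$ and $(a,v)$ is supported in at most $2s+s_0=k$ coordinates. By (A1), every principal submatrix of $\bar H(u)$ of order at most $k$ has its eigenvalues in $[C_1,C_2]$. So the first term contributes at most $\frac{C_2-C_1}{C_2+C_1}\varrho$. Lemma A1 bounds the three $W$ terms, and $|a^{\mathrm T}\xi|\le M\sqrt{k/N}$. Using (3) and $1+\sqrt{s_0/s}\le2$, we obtain
$$\|\theta_{q+1}^{(t)}-\theta_0\|\le(1-\delta)\varrho+6\eta\kappa\varrho+C\big(\alpha_n+\sqrt{sL/N}\big).$$
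Here $6\eta\kappa=\delta/2$. With $K=1\vee(4C/\delta)$, the last term is at most $\delta r/4\le\delta\varrho/4$. Therefore
$$\|\theta_{q+1}^{(t)}-\theta_0\|\le(1-\delta/4)\varrho.\tag{15}$$

*Induction.* Let $\varrho_t=\max\{(1-\delta/4)^t\Delta_0,r\}$, which lies in $[r,R-1/p]$ by (5). Suppose that stage $t$ starts within $\varrho_t$ of $\theta_0$, as stage $0$ does. Applying (15) repeatedly with $\varrho=\varrho_t$ shows that every later iterate of that stage lies within $(1-\delta/4)\varrho_t\le\varrho_{t+1}$ of $\theta_0$. Since $Q\ge1$, stage $t+1$ starts within $\varrho_{t+1}$ of $\theta_0$. This proves (6).

If $T\ge\frac4\delta\log\frac{N\Delta_0}{sL}$, then $(1-\delta/4)^T\Delta_0\le sL/N$. This is at most $\sqrt{sL/N}$ when $sL\le1$ and at most $\alpha_n$ otherwise. In both cases it is at most $r$, which proves (7). □

## References

1. Blumensath, T.; Davies, M.E. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* **2009**, *27*, 265–274.
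2. Jain, P.; Tewari, A.; Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *Adv. Neural Inf. Process. Syst.* **2014**, *27*.
3. Koenker, R.; Bassett, G., Jr. Regression quantiles. *Econometrica* **1978**, *46*, 33–50.
4. Wang, Y.; Lu, W.; Lian, H. Best subset selection for high-dimensional non-smooth models using iterative hard thresholding. *Inf. Sci.* **2023**, *625*, 36–48.
5. Shamir, O.; Srebro, N.; Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. In Proceedings of the 31st International Conference on Machine Learning, 2014; pp. 1000–1008.
6. Jordan, M.I.; Lee, J.D.; Yang, Y. Communication-efficient distributed statistical inference. *J. Am. Stat. Assoc.* **2019**, *114*, 668–681.
7. Zhao, Z.; Lian, H. Distributed estimation for $\ell_0$-constrained quantile regression using iterative hard thresholding. *Mathematics* **2025**, *13*, 669.
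8. Yang, C.; Shi, J.; Zhu, Z. Decentralized sparse quantile regression. *arXiv* **2026**, arXiv:2611.04612.
9. Chen, X.; Fu, O.; Tu, J.; Zhang, Y. Subgradient methods for nonsmooth sample average approximation. *arXiv* **2026**, arXiv:2611.02534.
10. Pollard, D. Asymptotics for least absolute deviation regression estimators. *Econom. Theory* **1991**, *7*, 186–199.
11. Hjort, N.L.; Pollard, D. Asymptotics for minimisers of convex processes. *arXiv* **2011**, arXiv:1107.3806.
12. Niemiro, W. Asymptotics for M-estimators defined by convex minimization. *Ann. Stat.* **1992**, *20*, 1514–1533.
13. Bartlett, P.L.; Bousquet, O.; Mendelson, S. Local Rademacher complexities. *Ann. Stat.* **2005**, *33*, 1497–1537.
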